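# Logarithmic Nonconstructivity Suffices to Learn Nearly Shortest Grammars from Text

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Stephan and Zeugmann measured the difficulty of learning from positive data by the length of a help-word given to the learner. A help-word that serves all recursively enumerable languages with grammars of at most $k$ bits needs $k-O(1)$ bits. It is thus as long as the grammar to be found.

This paper determines how much help a single language needs. Every language with a $k$-bit grammar can be learned in the limit from text with $\log k$ bits of help, and some need $\log k-2$. The main result is that $O(\log k)$ bits suffice even for converging to a grammar of length $k+\log\log k+O(1)$. We also determine the trade-off between common and individual help, and prove matching bounds for conservative and strong-monotonic learning.

*Key words:* Inductive inference, learning in the limit, nonconstructivity, program size, Kolmogorov complexity.

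## 1. Introduction

Whoever acquires a language from examples of its sentences is never told which strings are not sentences. Gold [14] showed that this is a real obstacle, since not even the regular languages can be identified from such data. A successful learner must therefore know something in advance, and one would like to know how much.

Knowledge of this kind can be counted in bits of *advice*, as in the work of Bārzdiņš [2] and of Karp and Lipton [20]. Freivalds [10] proposed the length of advice as a measure of nonconstructivity, and Freivalds and Zeugmann [13] applied it to learning recursive functions. Jain, Stephan and Zeugmann [18] treated languages. They showed that $\log n\pm O(1)$ bits are necessary and sufficient, in general, to learn the first $n$ languages of a recursively enumerable (r.e.) family from text. For the languages with grammars of at most $k$ bits, this amounts to $k\pm O(1)$ bits.

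Their lower bound says that every short help-word fails on some language. It leaves open whether there is a language on which every short help-word fails. If there were, the text of that language would be nearly useless, because the help would have to be as long as the answer.

Earlier work on additional information does not decide this. An upper bound on the size of a program suffices to learn all recursive functions (Freivalds and Wiehagen [12]), and Freivalds, Botuscharov and Wiehagen [11] studied how small the resulting programs can be. For r.e. languages presented by text, such a bound does not suffice (Jain and Sharma [16]). Recent work allows lists of guesses [7] or attaches one bit to every example [6], but it does not concern computable learning of all r.e. languages.

In the present paper the help-word may depend on the target language, though not on the text. The amount of nonconstructivity then drops exponentially. For every r.e. language with a $k$-bit grammar, $\log k$ bits suffice (cf. Theorem 3.3), and some cofinite languages need $\log k-2$ (cf. Theorem 3.5). With negative examples an arbitrarily slowly growing recursive amount is enough. So $\log k$ bits is the price of having only positive data.

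The basic learner takes a majority vote, an idea going back to [3, 8], and is told roughly how many voters are right, as in Pitt [21]. Its hypothesis, however, names a set of grammars and may have about $2^k$ bits. Our main result is that the learner can instead converge to a *nearly shortest* grammar. With $2\log k+O(1)$ bits of help it finds one of length $k+\log\log k+O(1)$ (cf. Theorem 3.6).

For finite strings such a statement is easy, since a string has few shortest programs. For r.e. sets this reasoning requires a coding theorem. Solovay's inequality [25], as improved by Shekhovtsov, Vereshchagin and Zakharov [24], bounds the number of shortest grammars only by $2^{k/2+O(\log k)}$. We avoid the difficulty by building a small new hypothesis space. Its members are lent to majority votes and are redistributed without loss whenever a vote is cancelled. This also gives a counterpart, in the limit, of the short lists with short programs of Bauwens, Makhlin, Vereshchagin and Zimand [4] (cf. Corollary 3.9). Vereshchagin [26] showed that computable short lists do not exist for r.e. sets.

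Next we connect the two models. Each additional alternative that the individual help may select saves one bit of common help (cf. Theorem 3.10). Finally, conservative learning needs only $\log k\pm O(1)$ individual bits, whereas strong-monotonic learning needs $k\pm O(1)$ (cf. Theorems 3.11 and 3.12).

## 2. Preliminaries

For recursion theory we refer to Rogers [22], and for standard facts about learning to [15]. Let $\mathbb N=\{0,1,2,\dots\}$. As in [18], $\log n$ denotes the length of the binary representation of $n$. Thus $\log n=\lfloor\log_2 n\rfloor+1$ for $n\ge1$, and $\log 0=1$.

A *language* is an r.e. subset of $\mathbb N$. We identify sets with their characteristic sequences, so that a binary string may be a *prefix* of a set. The prefix of $L$ of length $b$ is written $L{\restriction}b$.

*Grammars* are binary strings. We fix an optimal Gödel numbering $(W_p)_{p\in\{0,1\}^*}$ in the sense of Schnorr [23]. That is, for every uniformly r.e. family $(X_p)$ there is a recursive $g$ with $W_{g(p)}=X_p$ and $|g(p)|\le|p|+O(1)$. We set
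$$\mathcal E_k=\{W_p \mid |p|\le k\}.$$

**Definition 2.1 (Gold [14]).** A *text* for $L$ is a function $t\colon\mathbb N\to L\cup\{\#\}$ whose range includes $L$. We write $t[s]=(t(0),\dots,t(s))$, and $\mathrm{content}(\sigma)$ for the set of numbers in a finite sequence $\sigma$. An *inductive inference machine* (IIM) is a partial recursive map from finite sequences to grammars. It *learns* $L$ if, on every text $t$ for $L$, all values $M(t[s])$ are defined and converge to a grammar for $L$.

**Definition 2.2 (Angluin [1], Jantke [19]).** Let $M$ learn $L$. It does so *conservatively* if, for all texts $t$ for $L$ and all $s<s'$, the inequality $M(t[s])\ne M(t[s'])$ implies $\mathrm{content}(t[s'])\not\subseteq W_{M(t[s])}$. It does so *strong-monotonically* if $W_{M(t[s])}\subseteq W_{M(t[s'])}$ for all such $t,s,s'$.

**Definition 2.3.** Let $M$ have a binary string as a second input. We say that $M$ learns $L$ *with the help-word* $w$ if $M(\cdot,w)$ learns $L$. It learns $L$ with *individual nonconstructivity* $d$ if there is such a $w$ with $|w|\le d$.

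The model of [18] requires one help-word for a whole initial segment of a family. We call such a help-word *common*. In both models nothing is required of the learner when the help-word is wrong.

A *list* $\mathcal A=(A_0,\dots,A_{n-1})$ is a finite sequence of languages, given by grammars, in which repetitions are allowed. By $A_{i,s}$ we denote the finite part of $A_i$ enumerated within $s$ steps. An IIM learns $L$ *with respect to* a list if its outputs are positions in the list and converge, on every text for $L$, to a position of $L$.

Fix a list $\mathcal A$. For a language $L$ and a binary string $\alpha$ let
$$U_L=\{i\mid A_i=L\},\qquad \mu(L)=|U_L|,\qquad V_\alpha=\{i\mid \alpha\text{ is a prefix of }A_i\}.$$
Define $V_{\alpha,s}$ in the same way from the sets $A_{i,s}$. A string $\alpha$ is *$z$-critical* if $|V_\alpha|<z$ and $|V_\beta|\ge z$ for every proper prefix $\beta$ of $\alpha$. It is *$z$-critical at stage $s$* if $|\alpha|\le s$ and these conditions hold for the sets $V_{\cdot,s}$.

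**Lemma 2.4.** *The sets $V_{\alpha,s}$ of different strings that are $z$-critical at stage $s$ are disjoint. If $\mu(L)<z$, then $L$ has exactly one $z$-critical prefix $\alpha$, and $U_L\subseteq V_\alpha$. Moreover, for every text $t$ for $L$ and all large $s$, we have $V_{\alpha,s}=V_\alpha$, and $\alpha$ is the unique prefix of $\mathrm{content}(t[s])$ that is $z$-critical at stage $s$.*

*Proof.* No critical string is a proper prefix of another. This gives disjointness and uniqueness. Existence holds because $V_{L\restriction b}=U_L$ for large $b$. Finally, the sets $A_{i,s}$ and $\mathrm{content}(t[s])$ eventually stop changing below $|\alpha|$. □

The next lemma converts diagonalizations by lists into bounds for $\mathcal E_k$.

**Lemma 2.5.** *Suppose that from $c$ and $k\ge c$ one can effectively find a list of length at most $2^{k-c}$. Then there is a $c$ such that, for all $k\ge c$, every member of this list is in $\mathcal E_k$.*

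*Proof.* Name the $i$th member by a self-delimiting code of $c$, followed by $i$ written in exactly $k-c$ bits. The name determines $c$, $k$ and $i$. By optimality the member has a grammar of length $k-c+O(\log c)$, where the implied constant is independent of $c$ and $k$. Now take $c$ large. □

## 3. Results

We first determine the individual nonconstructivity of learning in the limit. Then we turn to the size of the final grammar, to common help, and to restricted learners.

### 3.1. Nonconstructive Learning of Single Languages

The learner only needs to know $\mu(L)$ up to a factor of two. The essential point of the following proposition is that $n$ hypotheses suffice, although exponentially many majority votes are possible.

**Proposition 3.1.** *Given a list $\mathcal A$ of length $n$ and a number $m\ge1$, one can effectively find a list $\mathcal B$ of length $n$ and a total IIM that learns, with respect to $\mathcal B$, every $L$ with $m\le\mu(L)<2m$.*

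*Proof.* Critical means $2m$-critical. Within the construction, $B_c$ denotes the finite part enumerated so far. We maintain a bijection between the indices $i<n$ and the sets $B_c$, and say that $i$ *holds* the set assigned to it. Initially $i$ holds $B_i=\emptyset$.

A *loan* is a tuple $(\alpha,V,G,c)$ such that $G\subseteq V$, $|G|=m$, $|V|<2m$, and $B_c$ is held by a member of $G$. Loans are opened and closed. The following conditions are maintained, where $s$ is the current stage.

- (I1) If $i$ belongs to the set $G$ of no open loan, then the set held by $i$ is contained in $A_{i,s}$.
- (I2) For each open loan, every set other than $B_c$ that is held by a member of $G$ is contained in $A_{j,s}$ for all $j\in G$.
- (I3) For each open loan, $B_c\subseteq A_{j,s}$ for at least $m$ indices $j\in V$.

**Stage $s$.** Execute the following instructions.

(A) Close every open loan $(\alpha,V,G,c)$ for which $\alpha$ is not critical at stage $s$ or $V\ne V_{\alpha,s}$. To do so, find $j\in G$ with $B_c\subseteq A_{j,s}$, and let $j$ and the holder of $B_c$ exchange their sets.

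(B) For every $\alpha$ that is critical at stage $s$ and has no open loan, look for an $m$-element set $G\subseteq V_{\alpha,s}$ such that every set held by a member of $G$ is contained in $A_{j,s}$ for all $j\in G$. If there is one, open the loan $(\alpha,V_{\alpha,s},G,c)$, where $B_c$ is held by $\min G$.

(C) For every open loan, let $x$ be the least number outside $B_c$ that lies in $A_{j,s}$ for at least $m$ indices $j\in V$. If $x$ exists and $B_c\cup\{x\}\subseteq A_{j,s}$ for at least $m$ indices $j\in V$, enumerate $x$ into $B_c$.

**End Stage $s$.**

By Lemma 2.4, the sets $V$ of open loans are pairwise disjoint, so loans do not interfere. The index $j$ in (A) exists by (I3), because two $m$-element subsets of $V$ intersect. By (I2), every member of $G$ satisfies (I1) after the exchange. Instructions (B) and (C) also preserve the three conditions.

On input $t[s]$ the IIM simulates the stages up to $s$. If there is an open loan $(\alpha,V,G,c)$ whose string $\alpha$ is a prefix of $\mathrm{content}(t[s])$, it outputs $c$. Otherwise it outputs $0$.

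Let $m\le\mu(L)<2m$, and let $\alpha$ be the critical prefix of $L$. From some stage $s_0$ on, $\alpha$ is critical and $V_{\alpha,s}=V_\alpha$. A loan for $\alpha$ that is open at the end of such a stage is never closed.

Suppose that there is no such loan. After stage $s_0$ all loans concern indices outside $V_\alpha$. Hence the sets held by members of $U_L$ neither grow nor change their holders. By (I1) they are finite subsets of $L$. So every $m$-element subset of $U_L$ eventually qualifies in (B), a contradiction.

Thus there is a permanent loan $(\alpha,V_\alpha,G,c)$, and the IIM converges to $c$ on every text for $L$. Since $|V_\alpha\setminus U_L|<m$, a number lies in at least $m$ of the sets $A_j$, $j\in V_\alpha$, exactly when it lies in $L$. By (I3) we get $B_c\subseteq L$.

Suppose that $L\setminus B_c$ has a least element $x$. Then $x$ is the number considered in (C) at all large stages, and so $B_c$ stops growing. The finite set $B_c\cup\{x\}$ is eventually contained in $A_{j,s}$ for all $j\in U_L$, and then $x$ is enumerated. This contradiction shows that $B_c=L$. □

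Applying the proposition for $m=2^j$ with $j<\log n$ and concatenating the resulting lists gives the following.

**Corollary 3.2.** *Given a list $\mathcal A$ of length $n$, one can effectively find a list $\mathcal B$ of length $n\log n$ and $\log n$ total IIMs such that every member of $\mathcal A$ is learned with respect to $\mathcal B$ by one of them.*

**Theorem 3.3.** *There is an IIM that, for every $k$, learns every $L\in\mathcal E_k$ with individual nonconstructivity $\log k$.*

*Proof.* Given $w$, the IIM sets $K=2^{|w|}-1$ and reads $w$ as a number $j\le K$. It applies Proposition 3.1 to the list $(W_p)_{|p|\le K}$ with $m=2^j$, and translates positions into grammars.

If $|w|=\log k$, then $K\ge k$. Hence $1\le\mu(L)<2^{K+1}$, and some $j\le K$ satisfies $2^j\le\mu(L)<2^{j+1}$. □

For the lower bound we diagonalize against a team, in the tradition of [17, 18]. Proposition 3.8 of [18] lets each IIM fail on some language. We need one language on which all of them fail.

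**Proposition 3.4.** *Given IIMs $M_1,\dots,M_r$, one can effectively find a list $(A_u)_{u\in\{0,1\}^r}$ of cofinite sets, one of which is learned by none of these IIMs.*

*Proof.* We may assume that the IIMs are total [15]. For a finite set $X$, call a pair $(e,\sigma)$ an *$X$-lock* if $\mathrm{content}(\sigma)\cap X=\emptyset$ and $M_e(\tau)=M_e(\sigma)$ for every extension $\tau$ of $\sigma$ with $\mathrm{content}(\tau)\cap X=\emptyset$. It is an *$X$-lock at stage $s$* if the second condition is required only for $\tau$ among the first $s$ finite sequences. For all $e$, $X$ and $s$, a long sequence of pauses yields an $X$-lock at stage $s$. Fix an effective enumeration of all pairs.

**Stage $s$.** For $j=1,\dots,r$ in turn, execute (A) and (B). Then execute (C).

(A) Let $X_j=\{x_i\mid i<j,\ x_i\in W_{h_i,s}\}$. Let $(e_j,\sigma_j)$ be the first $X_j$-lock at stage $s$ with $e_j\notin\{e_1,\dots,e_{j-1}\}$, and let $h_j=M_{e_j}(\sigma_j)$.

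(B) Move the marker $x_j$ if $s=0$, if $(e_j,\sigma_j)$ has changed, or if $x_{j-1}$ was moved in this stage. Its new position exceeds $s$, all earlier marker positions, and all numbers in $\sigma_1,\dots,\sigma_j$.

(C) For each $u$, enumerate into $A_u$ all $y\le s$ outside $\{x_j\mid u_j=0\}$.

**End Stage $s$.**

The markers that move finitely often are $x_1,\dots,x_\rho$ for some $\rho\le r$, and the others tend to infinity. For $j\le\rho$, the values of $X_j$ and $(e_j,\sigma_j)$ settle, and the final pair is an $X_j$-lock. We use these final values from now on. Then $A_u=\mathbb N\setminus\{x_j\mid j\le\rho,\ u_j=0\}$. In particular the list contains
$$L=\mathbb N\setminus X,\qquad\text{where } X=\{x_j\mid j\le\rho,\ x_j\in W_{h_j}\}.$$
Consider any $M_e$.

*Case 1.* We have $e=e_j$ for some $j\le\rho$.

The sequence $\sigma_j$ avoids $X_j$ and $x_j,\dots,x_\rho$, so it extends to a text for $L$. Since $L\cap X_j=\emptyset$, the IIM converges to $h_j$ on this text. But $x_j\in L$ exactly when $x_j\notin W_{h_j}$. So $M_e$ does not learn $L$.

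*Case 2.* We have $e\notin\{e_1,\dots,e_\rho\}$.

Then $\rho<r$, and $X_{\rho+1}$ settles to $X$. If $M_e$ learned $L$, the locking sequence lemma [5, 15] would give a sequence $\sigma$ over $L\cup\{\#\}$ such that $M_e$ is constant on all its extensions over $L\cup\{\#\}$. Then $(e,\sigma)$ would be an $X$-lock. Hence $(e_{\rho+1},\sigma_{\rho+1})$ would settle and $x_{\rho+1}$ would move finitely often, a contradiction. □

**Theorem 3.5.** *For every IIM $M$ and all large $k$, there is a cofinite $L\in\mathcal E_k$ that $M$ learns with no help-word shorter than $\log k-2$. This remains true if $M$ is also given $k$.*

*Proof.* Apply Proposition 3.4 to the IIMs obtained from the first $k-c$ help-words in length-lexicographic order, and choose $c$ by Lemma 2.5. For $k\ge2c$ we have $k-c\ge2^{\log k-2}$. So these words include all words shorter than $\log k-2$. □

Taking $M$ universal, we see that some $L\in\mathcal E_k$ has no learner whose program is shorter than $\log k-2$ bits. By Theorem 3.3, in an optimal numbering of IIMs every $L\in\mathcal E_k$ has a learner of size $\log k+O(1)$.

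Corollary 3.2 is sharp in two respects. First, by the recursion theorem the IIMs in Proposition 3.4 may depend effectively on the list produced. So the number $\log n$ of IIMs cannot be lowered for any $n$. Second, the change of hypothesis space is necessary. To see this, run the same construction with every $X_j$ empty, read $h_j$ as a position in a list $(A_0,\dots,A_r)$, and let $A_i$ omit the markers $x_j$ with $h_j=i$. Then $\mathbb N$ occurs in the list, but none of the $r$ IIMs learns it with respect to the list.

The lower bound is due to the absence of negative data. A learner that also sees all non-members needs only an upper bound $K\ge k$. Following the idea of [12], it conjectures the union of those $W_p$, $|p|\le K$, that have not yet enumerated a known non-member. As in Theorem 3.1 of [18], such a bound can be supplied by help-words of arbitrarily slowly growing recursive length.

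### 3.2. Nonconstructive Learning of Nearly Shortest Grammars

Corollary 3.2 already leads to final grammars of length $k+\log k+O(1)$, since it uses a separate list for each power of two. We now let one list serve a polynomial range of values of $\mu(L)$. The excess length then becomes exponentially smaller than the help-word.

**Theorem 3.6.** *There are an IIM $M$ and a constant $c$ such that every $L\in\mathcal E_k$ has a help-word of length at most $2\log k+c$ with which $M$ converges, on every text for $L$, to a grammar for $L$ of length at most*
$$k+\log\log k+c .$$
*If $M$ is given $k$, then $\log k+c$ bits suffice.*

In particular, $k$ may be the length of a shortest grammar for $L$. By Theorem 3.5, the last bound is optimal up to the additive constant. The proof rests on the following proposition.

**Proposition 3.7.** *Given a list $\mathcal A$ of length $n$ and a number $a\ge3$, one can effectively find a list $\mathcal B$ of length $n$ and $2a+1$ IIMs such that every $L$ with $2^{6a+1}\le\mu(L)<2^{7a}$ is learned with respect to $\mathcal B$ by one of them.*

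*Proof of Theorem 3.6.* Let $\mathcal A=(W_p)_{|p|\le k}$. Define $a_0=7$ and $a_{i+1}=a_i+\lfloor(a_i-1)/6\rfloor$. Then $6a_{i+1}+1\le7a_i$ and $a_{i+1}\ge13a_i/12$. So the intervals $[2^{6a_i+1},2^{7a_i})$ cover all numbers from $2^{43}$ on.

Apply Proposition 3.1 for $m=2^0,\dots,2^{42}$, and Proposition 3.7 for every $a_i\le k$. Since $\mu(L)<2^{k+1}$, every $L\in\mathcal E_k$ is learned by one of the resulting IIMs. The $a_i$ grow geometrically, so there are $O(\log k)$ lists and $O(k+1)$ IIMs.

Hence, for a constant $c_0$, all members of these lists can be named by strings of length exactly $k+\log\log k+c_0$. This length is strictly increasing in $k$, so a name determines $k$. The named sets therefore form a uniformly r.e. family. By optimality, names translate effectively into grammars that are longer by at most a constant.

The help-word consists of $k$, written in $\log k$ bits, and the number of a successful IIM, written in $\log k+c_1$ bits for a constant $c_1$. The machine $M$ simulates this IIM and translates its outputs. If $k$ is given, the first part is omitted. □

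For Proposition 3.7 we need a covering lemma, which is essentially known. It combines Martin's strategy from [25], in a form familiar from on-line chain partitioning [9], with the slowed enumerations of [24]. We include a proof of the version required here.

**Lemma 3.8.** *Given $q,m\ge1$ and a list $\mathcal A$ of length at most $qm$, one can effectively find a list of length $q^2$ that contains every $L$ with $\mu(L)\ge m$.*

*Proof.* We enumerate sets $C_c$. We maintain finite sets $S_i\subseteq A_{i,s}$ and families $\mathcal F_0,\dots,\mathcal F_q$, all initially empty. The family $\mathcal F_j$ consists of at most $j$ pairs $(c,G)$ whose second components are pairwise disjoint $m$-element sets of indices. Every $c$ used so far occurs in exactly one pair $(c,G)$, and $C_c\subseteq S_i$ for all $i\in G$.

At stage $s$, consider each $m$-element set $G$ in turn and let $Y=\bigcap_{i\in G}A_{i,s}$. If $S_i\subseteq Y$ for all $i\in G$, then *serve* $G$ as follows.

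(A) Let $j\ge1$ be least such that $|\mathcal F_j|<j$ or some $(c,G')\in\mathcal F_j$ has $G'\cap G\ne\emptyset$.

(B) If there is such a pair, remove one from $\mathcal F_j$ and keep its $c$. Otherwise take an unused $c$.

(C) Exchange $\mathcal F_{j-1}$ and $\mathcal F_j$, and add $(c,G)$ to the new $\mathcal F_j$.

(D) Extend $C_c$ to $Y$. Then extend $S_i$ to $A_{i,s}$ for all $i\in G$.

Some $j\le q$ qualifies in (A), since there are no $q+1$ disjoint $m$-element sets of indices. After (B) we have $|\mathcal F_j|\le j-1$. By the minimality of $j$, the set $G$ is disjoint from the sets in the old $\mathcal F_{j-1}$. In (D), the old $C_c$ is either empty or contained in $S_i\subseteq Y$ for some $i\in G\cap G'$. So all conditions are preserved, and at most $q(q+1)/2\le q^2$ sets are used. We pad the list with empty sets.

Let $\mu(L)\ge m$. Some $i\in U_L$ belongs to a served set at infinitely many stages. Otherwise the sets $S_i$, $i\in U_L$, would stop growing, and every $m$-element subset of $U_L$ would be served at all large stages. For this $i$, the set $S_i$ grows to $L$. Some $c$ is used in infinitely many of the services involving $i$. In each of them, the new $C_c$ contains the old $S_i$ and is contained in $L$. Hence $C_c=L$. □

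*Proof of Proposition 3.7.* Put $q=2^a$, $m=q^6$ and $\theta=q^5$. We have to learn the languages with $2m\le\mu(L)<qm$. Critical now means $qm$-critical.

For each set $V$ of fewer than $qm$ indices, apply Lemma 3.8 to $(A_i)_{i\in V}$, and apply Corollary 3.2 to the result. This gives a list $\mathcal C^V=(C^V_e)_{e<r}$, where $r=q^2(2a+1)\le q^3$, and total IIMs $M^V_0,\dots,M^V_{2a}$. Every language occurring at least $m$ times in $(A_i)_{i\in V}$ is learned with respect to $\mathcal C^V$ by one of them. It remains to copy the relevant sets $C_e^V$ into a single list of length $n$.

As before, each index holds one of the sets $B_c$, which are initially empty. We open and close *sessions* $(\alpha,V)$, whose sets $V$ are disjoint by Lemma 2.4. An index $i$ outside all open sessions always holds a subset of $A_{i,s}$. When a session is opened, we record for each $i\in V$ the current content $F_i$ of the set held by $i$. Thus $F_i\subseteq A_{i,s}$. For $G\subseteq V$ let
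$$N_s(G)=\{i\in V\mid F_i\subseteq A_{j,s}\text{ for at least }\theta\text{ indices }j\in G\}.$$
During a session this set can only grow.

**Stage $s$.** Execute the following instructions.

(A) Close every session $(\alpha,V)$ for which $\alpha$ is not critical at stage $s$ or $V\ne V_{\alpha,s}$, in the way described below. Then open a session $(\alpha,V_{\alpha,s})$ for every string critical at stage $s$ that has none.

(B) In each session, repeat the following as long as possible. Find an $m$-element set $G\subseteq V$, disjoint from the earlier groups of the session, such that $F_i\subseteq A_{j,s}$ for all $i,j\in G$. Declare $G$ a *group*. Call its first $r$ members *lenders*, and denote the sets they hold by $B_{G,0},\dots,B_{G,r-1}$. These sets are *borrowed*.

(C) For each borrowed set $B_{G,e}$, let $x$ be the least element of $C^V_{e,s}\setminus B_{G,e}$, if there is one. Enumerate $x$ into $B_{G,e}$ if $B_{G,e}\cup\{x\}\subseteq A_{i,s}$ for at least $\theta$ indices $i\in N_s(G)$.

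**End Stage $s$.**

Every group satisfies $G\subseteq N_s(G)$. So at all times each borrowed set $B_{G,e}$ is contained in $A_{i,s}$ for at least $\theta$ indices $i\in N_s(G)$. Sets that are not borrowed do not change. A session has fewer than $q$ groups and hence fewer than $q^4$ lenders.

To close a session, treat its borrowed sets in turn. For $B_{G,e}$ with lender $\ell$, choose $i\in N_s(G)$ with $B_{G,e}\subseteq A_{i,s}$, and then $j\in G$ with $F_i\subseteq A_{j,s}$. We require that $i$ and $j$ are distinct, are not lenders, and have not been chosen before in this closing. This is possible, since each choice has at least $\theta$ candidates and fewer than $3q^4\le\theta$ indices are excluded. Now give $B_{G,e}$ to $i$, give the set of $i$ to $j$, and give the set of $j$ to $\ell$. We have
$$B_{G,e}\subseteq A_{i,s},\qquad F_i\subseteq A_{j,s},\qquad F_j\subseteq A_{\ell,s},$$
where the last inclusion holds because $j,\ell\in G$. So after the closing every index $i\in V$ again holds a subset of $A_{i,s}$.

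Let $2m\le\mu(L)<qm$. By Lemma 2.4 there is a permanent session $(\alpha,V)$, where $\alpha$ is the critical prefix of $L$ and $U_L\subseteq V=V_\alpha$. Let $b\ge|\alpha|$ be least such that all sets $F_i$ of this session lie below $b$, and put $Z=V_{L\restriction b}$. Then $U_L\subseteq Z\subseteq V$, and
$$F_i\subseteq A_j\iff F_i\subseteq L\qquad\text{for all }i\in V,\ j\in Z. \tag{1}$$
Since $F_i\subseteq A_i$, it follows that $F_i\subseteq A_j$ for all $i,j\in Z$. By (B), fewer than $m$ members of $Z$ remain outside the groups forever. As $|Z|\ge2m$, some group $G$ satisfies $|G\cap Z|\ge m/q=\theta$. Take the first such group.

We claim that $C^V_e=L$ implies $B_{G,e}=L$. The initial content $F_\ell$ of $B_{G,e}$ is contained in $A_j$ for $j\in G\cap Z$, and hence in $L$ by (1). So $B_{G,e}\subseteq L$. Moreover, $Z\subseteq N_s(G)$ for all large $s$. If $L\setminus B_{G,e}$ had a least element $x$, then (C) would consider $x$ at all large stages, and $B_{G,e}$ would stop growing. The at least $\theta$ members of $U_L$ would then eventually allow $x$ to be enumerated. This proves the claim.

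For $h\le2a$, the $h$th IIM works as follows on input $t[s]$. It finds the session open at stage $s$ whose string is a prefix of $\mathrm{content}(t[s])$, and obtains $V$ and $b$ from it. With $\beta=\mathrm{content}(t[s]){\restriction}b$, it finds the first group $G$ of the session with $|G\cap V_{\beta,s}|\ge\theta$. It computes $e=M^V_h(t[s])$ and outputs the position of $B_{G,e}$ in $\mathcal B$. If the session or the group does not exist, it outputs $0$.

On every text for $L$, the session and the group settle to those considered above. For an $h$ such that $M_h^V$ learns $L$, the number $e$ settles too, with $C_e^V=L$. The claim completes the proof. □

**Corollary 3.9.** *Given any grammar $p$, one can enumerate, with an oracle for the halting problem, a set of $O((|p|+1)^2)$ grammars that contains a grammar for $W_p$ of length at most $k+\log\log k+O(1)$. Here $k$ is the length of a shortest grammar for $W_p$.*

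*Proof.* Run the IIM of Theorem 3.6 on a recursive text for $W_p$, with all help-words of length at most $2\log|p|+c$. Convergence to a given value is a $\Sigma^0_2$ property, as this IIM can be taken total. So the limits that exist can be enumerated with the oracle. □

The same holds for programs of partial recursive functions in an optimal Gödel numbering. One uses their graphs as the list $\mathcal A$, and turns each $B_c$ into a function by keeping the first value enumerated for each argument.

### 3.3. Common and Individual Help-Words

We now allow both kinds of help. Let $d$ and $r\ge1$ be recursive functions. Say that an IIM $M$ *succeeds at $k$* if there is one $v<2^{d(k)}$ such that every $L\in\mathcal E_k$ is learned by $M(\cdot,k,v,j)$ for some $j<r(k)$. The case $r=1$ corresponds to [18], and the case $d=0$ to Section 3.1.

**Theorem 3.10.** *There is an IIM that succeeds at every $k$ with $d(k)+r(k)\ge k+3$. For every IIM there is a $c$ such that it fails at every $k$ with $d(k)+r(k)\le k-c$.*

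*Proof.* Write $d,r$ for $d(k),r(k)$. Let $\mathcal A=(W_p)_{|p|\le k}$ and $m=2^{r-1}$. By Proposition 3.1, the first $r-1$ values of $j$ can handle all $L\in\mathcal E_k$ with $\mu(L)<m$.

For the remaining languages we use a weighted form of the count in Theorem 3.7 of [18]. Put $g(y)=\max\{0,\,2\lfloor y/m\rfloor-1\}$. The common help is
$$v=\sum_{L\in\mathcal E_k}g(\mu(L))<2^{k+2}/m\le2^d.$$
Suppose that exactly $\nu\ge1$ languages with prefix $\alpha$ have $\mu\ge m$. Together, the languages with this prefix contribute at most
$$2\lfloor|V_\alpha|/m\rfloor-\nu\le g(|V_\alpha|) \tag{2}$$
to $v$. If there is no such language, they contribute nothing. Hence $\sum_{|\alpha|=b}g(|V_\alpha|)\ge v$ for every $b$, and equality holds for large $b$.

The last learner finds in the limit the least $b$ for which equality holds, the prefix $\alpha=L{\restriction}b$, and the set $V_\alpha$. If $\mu(L)\ge m$, then (2) forces $\nu=1$ and $\lfloor\mu(L)/m\rfloor=\lfloor|V_\alpha|/m\rfloor$. Thus $|V_\alpha|<\mu(L)+m\le2\mu(L)$. So $L$ is the set of numbers lying in more than half of the $A_i$, $i\in V_\alpha$, and the learner outputs a grammar for this set.

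For the lower bound, apply Proposition 3.4 to the $r$ IIMs belonging to each $v<2^d$, and concatenate the lists. The result has length $2^{d+r}$, and for each $v$ it contains a language on which all $r$ IIMs fail. Now apply Lemma 2.5, using this list if $d+r\le k-c$ and the empty list otherwise. □

### 3.4. Conservative and Strong-Monotonic Learning

With common help and a prescribed hypothesis space, neither of these learning types admits a limiting recursive bound on the nonconstructivity for r.e. families [18]. Individual help separates them exponentially.

**Theorem 3.11.** *There is an IIM that, for every $k$, learns every $L\in\mathcal E_k$ conservatively with individual nonconstructivity $\log k+1$.*

*Proof.* One bit says whether $L$ is finite. If it is, the IIM outputs a canonical grammar for the data seen. Otherwise the remaining bits determine a list $\mathcal A$ and an $m$ with $m\le\mu(L)<2m$, as in Theorem 3.3.

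Let $h(\alpha,s)$ be a grammar for the following enumeration. At each stage $s'\ge s$ it enumerates the numbers lying in at least $m$ of the sets $A_{i,s'}$, $i\in V_{\alpha,s}$. However, it stops forever before the first stage $s'$ with $V_{\alpha,s'}\ne V_{\alpha,s}$.

The IIM starts with a fixed grammar for $\emptyset$, which it abandons whenever the content of the data is nonempty. It abandons $h(\alpha,s)$ in two situations only:

1. Some datum $x<|\alpha|$ has $\alpha(x)=0$.
2. The enumeration has stopped, and some datum is outside the finite set enumerated.

When it abandons a hypothesis on input $t[s]$, it takes $h(\alpha,s)$, where $\alpha$ is the prefix of $\mathrm{content}(t[s])$ that is $2m$-critical at stage $s$. If there is no such prefix, it takes the grammar for $\emptyset$. Every abandoned hypothesis misses a datum, so the IIM is conservative.

By Lemma 2.4, a hypothesis adopted late enough is never abandoned. Hence the IIM converges. Since $L$ is infinite, the final hypothesis is some $h(\alpha,s)$ whose enumeration never stops, and $\alpha$ is a prefix of $L$. Thus $U_L\subseteq V_\alpha=V_{\alpha,s}$ and $|V_\alpha|<2m$. So this grammar generates $L$. □

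Theorem 3.5 gives the matching lower bound. The next theorem shows that conservativeness cannot be combined with both short help-words and short grammars. Its second part adapts the proof of Theorem 3.11 in [18].

**Theorem 3.12.** *Let $M$ be an IIM and let $f$ be a recursive function. For each of the following requirements there is a $c$ such that, for all $k\ge c$, some $L\in\mathcal E_k$ has no help-word shorter than $k-c$ with which $M$ meets it:*

1. *$M$ learns $L$ strong-monotonically;*
2. *$M$ learns $L$ conservatively, with final grammars of length at most $f(k)$.*

*Proof.* Let $M_1,\dots,M_r$, where $r=2^{k-c}-1$, be the IIMs given by the help-words shorter than $k-c$. By Lemma 2.5 it suffices to construct $r+1$ languages, one of which defeats all of them. Let $R_0,\dots,R_r$ be disjoint infinite recursive sets. In both parts we take $A_i=R_i\cup F$ for a finite set $F$ that we enumerate.

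(1) We also keep a set $P$ of protected numbers, initially empty. For each $e$ not yet treated, search for $\sigma$ and $x$ such that
$$\mathrm{content}(\sigma)\cap P=\emptyset,\qquad x\in W_{M_e(\sigma)}\setminus(F\cup\mathrm{content}(\sigma)).$$
When they are found, treat $e$ by adding $\mathrm{content}(\sigma)$ to $F$ and $x$ to $P$. The sets $F$ and $P$ stay disjoint, and $|P|\le r$. So some $A_i$ is disjoint from the final $P$.

If $e$ is treated, then $M_e$ conjectures a number outside $A_i$ on an initial segment of a text for $A_i$. So it does not learn $A_i$ strong-monotonically. If $e$ is never treated, then $M_e$ does not learn $A_i$ at all. Indeed, a correct conjecture for this infinite set would make the search succeed.

(2) For each $e$ and each grammar $h$ with $|h|\le f(k)$, search for a $\sigma$ with $M_e(\sigma)=h$, and add its content to $F$. Then search for an extension $\tau$ of $\sigma$ on which $M_e$ is defined and differs from $h$, and add its content to $F$. The set $F$ is finite, so the $A_i$ are distinct.

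Suppose that $M_e$ meets the requirement for $A_i$, with final grammar $h$ on some text, and also learns $A_{i'}$ for some $i'\ne i$. Then $\sigma$ is found. It extends to a text for $A_{i'}$, so $\tau$ is found as well. But $\mathrm{content}(\tau)\subseteq F\subseteq A_i=W_h$, which contradicts conservativeness on $A_i$. Hence each of the $r$ IIMs meets the requirement for at most one of the $r+1$ languages. □

Both bounds are tight up to the additive constant, the second provided that $f(k)\ge k$, since a grammar for $L$ can serve as the help-word.

## 4. Conclusions

We have determined how much a learner must be told in advance in order to identify a given r.e. language from positive data. For a language with a $k$-bit grammar, the worst case lies between $\log k-2$ and $\log k$ bits. Logarithmic help also suffices for finding a grammar within $\log\log k+O(1)$ bits of the shortest. So the $k$ bits needed in the model of Jain, Stephan and Zeugmann are the cost of serving all languages at once, and each individual alternative removes one of them.

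Conservative learning remains possible with logarithmic help, but then the final grammars have no recursive bound on their length. Strong-monotonic learning may require essentially the whole grammar as help.

Two questions about Theorem 3.6 remain open. We do not know whether the term $\log\log k$ can be replaced by a constant. When $k$ is not given, we also do not know where between $\log k$ and $2\log k$ the optimal length of the help-word lies.
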